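# Gel'fand n-Widths and the Number of Functionals Needed to Estimate a Decreasing Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is observed in white Gaussian noise of level $\sigma$, but only $n$ linear functionals of the data, chosen in advance, may be kept. We determine the minimax integrated squared error within absolute constants, for all $n$ and all $\sigma\le1$, over three classes whose Gel'fand widths are of order $1/n$. For decreasing functions, the number of functionals needed to match the full data is of order $\sigma^{-2/3}\log(1/\sigma)$. Above this order even the minimax constant is preserved, and below it the rate is lost. For functions of bounded variation the logarithm is squared, and for a Besov body it is raised to the fourth power. No convex centrosymmetric class with Gel'fand widths $O(1/n)$ requires more than the fourth power. As an application, $M$ noisy samples of a decreasing function can be reduced to order $M^{1/3}\log M$ linear combinations, and no fewer, without loss of rate.

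**Key Words and Phrases.** White noise model. Minimax risk. Gel'fand widths. Optimal recovery. Noise folding. Monotone regression. Bounded variation.

## 1 Introduction

Let $f$ belong to a convex, compact class $\mathcal F\subset L_2[0,1]$, and let it be observed in white noise,

$$Y(dt)=f(t)\,dt+\sigma W(dt),\qquad t\in[0,1]. \tag{1}$$

For centrosymmetric $\mathcal F$ the Gel'fand widths are

$$d^n=\inf_{\phi_1,\dots,\phi_n\in L_2}\ \sup\{\|f\|:\ f\in\mathcal F,\ \langle f,\phi_1\rangle=\dots=\langle f,\phi_n\rangle=0\}.$$

For other classes we use the widths of $(\mathcal F-\mathcal F)/2$.

Donoho (1990) drew attention to two roles of these numbers. Without noise, they give within a factor 2 the error with which $f$ can be recovered from $n$ linear functionals. With noise, they bound the risk of least squares computed from all of $Y$. In each problem he linked the advantage of nonlinear methods to the gap between $d^n$ and the Kolmogorov width $d_n$.

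Can both advantages be had at once? Define

$$R^*(n,\sigma)=\inf_{\phi_1,\dots,\phi_n}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ E\Big\|\hat f\Big(\int\phi_1\,dY,\dots,\int\phi_n\,dY\Big)-f\Big\|^2 .$$

Then $R^*(n,0)\asymp(d^n)^2$. We write $R^*(\infty,\sigma)$ for the ordinary minimax risk, based on all of $Y$.

Donoho's main example is the first of the following three classes:

$$\begin{aligned}
\mathcal D&=\{f:\ f\text{ decreasing},\ \|f\|_\infty\le1\},\\
\mathcal V&=\{f:\ \mathrm{TV}(f)\le2,\ \|f\|_\infty\le1\},\\
\mathcal B&=\Big\{f:\ \Big|\int f\Big|\le1,\ \ \sum_{|I|=1/N}|\theta_I|\le N^{-1/2}\ \text{ for }N=1,2,4,\dots\Big\}.
\end{aligned}$$

Here $\theta_I=\langle f,\psi_I\rangle$, and $\psi_I$ is the normalized Haar function of the dyadic interval $I$. Since $|\theta_I|$ is at most $\frac12|I|^{1/2}$ times the variation of $f$ on $I$, we have $\mathcal D\subset\mathcal V\subset\mathcal B$.

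All three classes have $d^n\asymp n^{-1}$, $d_n\asymp n^{-1/2}$ and $R^*(\infty,\sigma)\asymp\sigma^{4/3}$. The widths therefore place the number of functionals needed for the rate $\sigma^{4/3}$ somewhere between $\sigma^{-2/3}$ and $\sigma^{-4/3}$. It turns out to be different for each class.

**Theorem 1** *Put $\kappa=1$ for $\mathcal D$, $\kappa=2$ for $\mathcal V$, and $\kappa=4$ for $\mathcal B$. For all $n\ge2$ and $0\le\sigma\le1$, with absolute constants,*

$$R^*(n,\sigma)\ \asymp\ \frac1{n^2}+\sigma^{4/3}+\sigma\Big(\frac{\log^\kappa n}{n}\Big)^{1/2}. \tag{2}$$

The first two terms are the errors of Donoho's two problems. The third appears only when the problems are combined. It produces a threshold beyond which asymptotically nothing is lost, not even a constant factor.

**Corollary 1** *For each of the three classes let $n^*=\sigma^{-2/3}\log^\kappa(1/\sigma)$. As $\sigma\to0$,*

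$$\frac{R^*(n,\sigma)}{R^*(\infty,\sigma)}\longrightarrow\begin{cases}1&\text{if } n/n^*\to\infty,\\ \infty&\text{if } n/n^*\to0.\end{cases}$$

Thus the Gel'fand widths do not determine $n^*$. They do limit it, and $\mathcal B$ is the worst case.

**Theorem 2** *Let $\mathcal F$ be convex, compact and centrosymmetric, with $d^k\le A/(k+1)$ for all $k\ge0$. Then the upper bound in (2) holds with $\kappa=4$ and a constant depending only on $A$. Moreover $R^*(n,\sigma)\le R^*(\infty,\sigma)+o(\sigma^{4/3})$ if $\sigma\to0$ and $n\sigma^{2/3}/\log^4(1/\sigma)\to\infty$.*

Where do the logarithms come from? Heuristically, $m$ functionals devoted to the $N$ Haar coefficients of one level see each coefficient with variance $\sigma^2N/m$. The resulting risk is about $\sigma/\sqrt m$, *whatever the level*. So about $\log n$ levels must share the functionals equally, which gives one logarithm. A function of bounded variation can also hide a narrow bump, and searching for it costs a second. A decreasing function cannot do this, because its fine features are announced at coarser levels. Finally, a member of $\mathcal B$ can be difficult at every level simultaneously, which costs two more.

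What was known? The noiseless theory goes back to Kashin (1977); see also Donoho (2006). Plaskota (1996) treats optimal noisy linear information for Hilbert-space balls, and Krieg, Novak, Plaskota and Ullrich (2025) treat deterministic noise. DeVore, Nowak, Parhi, Petrova and Siegel (2025) find the joint dependence on sample size and noise level for Besov classes of continuous functions observed at points. There the risk is just the sum of a noiseless term and a statistical term.

The variance inflation $N/m$ is the noise folding of Arias-Castro and Eldar (2011). Candès and Davenport (2013) prove lower bounds for sparse vectors under arbitrary designs. Donoho, Johnstone, Maleki and Montanari (2011) study bounded variation, and Han (2022) monotone signals, for particular estimates under Gaussian designs. We know of no earlier determination of $R^*(n,\sigma)$, with the design optimized, for any of our three classes.

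Sections 2 and 3 treat general classes. Sections 4 and 5 construct the better estimates for $\mathcal D$ and $\mathcal V$. Section 6 assembles the upper bounds, Section 7 proves the lower bounds, and Section 8 passes to sampled data.

## 2 Least Squares from a Few Functionals

The letters $C,c$ denote positive constants. They are absolute, except that in the proof of Theorem 2 they may depend on $A$. We write $B$ for the Euclidean unit ball, $\mathcal N(T,K)$ for the number of translates of $K$ needed to cover $T$, and $\mathcal N(T,t)=\mathcal N(T,tB)$.

Call a compact, convex, centrosymmetric set $T\subset\mathbb R^N$ *$d$-regular* if

$$\log\mathcal N(T,rd)\le Nr^{-2}\log(er),\qquad r\ge1. \tag{3}$$

An extra constant on the right can be absorbed by enlarging $d$. By Schütt (1984), the ball $\{\|\theta\|_1\le N^{-1/2}\}$ is $(C/N)$-regular.

Let $G$ be an $m\times N$ matrix with independent centered Gaussian entries of variance $1/m$, and let $z$ be standard Gaussian in $\mathbb R^N$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for every bounded set $S\subset\mathbb R^N$,

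$$E\sup_{h\in S}\big|\,\|Gh\|-\|h\|\,\big|\le Cm^{-1/2}\,E\sup_{h\in S}|\langle z,h\rangle|. \tag{4}$$

**Lemma 1** *Let $T$ be $d$-regular and $1\le m\le N$. With probability at least $3/4$, the matrix $G$ has the following properties. First, $\|G\|^2\le CN/m$. Second, for $y=\theta+\sigma z$ there is an estimate $\hat\theta\in T$, depending only on $Gy$, such that*

$$\sup_{\theta\in T}E_z\|\hat\theta-\theta\|^2\le Cd^2\,\frac Nm\log^3\frac{eN}m+Cd^2s\sqrt{\log(e+s)},\qquad s=\frac{\sigma N}{d\sqrt m}. \tag{5}$$

**Proof.** For $t\le d$, (3) and a volume comparison give $\log\mathcal N(T,t)\le N+N\log(3d/t)$. Dudley's integral then bounds the Gaussian width of $2T\cap rdB$ by $Cd\sqrt N\log^{3/2}(er)$, for $r\ge1$.

Put $r_0^2=C_1(N/m)\log^3(eN/m)$, with $C_1$ large. Apply (4) and Markov's inequality to $B$ and to $2T\cap r_0dB$. With probability at least $3/4$ we get $\|G\|^2\le CN/m$ and

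$$\big|\,\|Gh\|-\|h\|\,\big|\le\tfrac12\max(\|h\|,r_0d),\qquad h\in2T. \tag{6}$$

Vectors longer than $r_0d$ are handled by scaling them down to that length.

For $r\ge r_0$, let $\Theta$ be a smallest $rd$-net of $T$. By convexity we may take $\Theta\subset T$. Let $\hat\theta$ minimize $\|Gy-G\vartheta\|$ over $\vartheta\in\Theta$, and let $\theta'$ be the net point nearest to $\theta$. Comparing the criterion at $\hat\theta$ and at $\theta'$ gives

$$\|G(\hat\theta-\theta)\|^2\le\|G(\theta'-\theta)\|^2+2\,\Xi\,\|G(\hat\theta-\theta')\|,$$

where $\Xi$ is the largest absolute value of $|\Theta|-1$ centered Gaussian variables, each of variance at most $\sigma^2\|G\|^2$. Hence $\|G(\hat\theta-\theta)\|\le\|G(\theta'-\theta)\|+2\Xi$, and $E\,\Xi^2\le C\sigma^2(N/m)\log|\Theta|$. By (3) and (6),

$$E\|\hat\theta-\theta\|^2\le Cd^2\{r^2+s^2r^{-2}\log(er)\}.$$

Take $r^2=\max\{r_0^2,\ s\sqrt{\log(e+s)}\}$, and use the fact that $r^{-2}\log(er)$ decreases on $[1,\infty)$. $\square$

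We always fix one good realization of $G$, so the functionals used below are deterministic.

## 3 Covering Numbers and Gel'fand n-widths

Each Haar level of $\mathcal B$ is a regular set. We now show that an arbitrary class can be cut into orthogonal levels with the same property. The tool is a recent sharp form of the ellipsoid theorems of Milman and Pisier (see Pisier, 1989, Chapter 7). It is needed only for Theorem 2.

**Proposition 1 (Paouris and Pathak, 2026, Theorem 1.1 and Remark 1.2)** *Every centrosymmetric convex body $T\subset\mathbb R^N$ admits a centered ellipsoid $\mathcal E$ with*

$$\max\{\log\mathcal N(T,r\mathcal E),\ \log\mathcal N(\mathcal E,rT)\}\le CNr^{-2}\log(er),\qquad r\ge1.$$

**Lemma 2** *Let $\mathcal F$ be convex, compact and centrosymmetric, let $N$ be even, and let $d$ exceed the Gel'fand width $d^{N/2}$. Every $2N$-dimensional subspace $K\subset L_2$ contains an $N$-dimensional subspace $H$ such that the orthogonal projection $P_H\mathcal F$ is $Cd$-regular.*

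**Proof.** We start with the covering argument behind the theorem of Carl (1981). Choose a bounded linear map $\Phi:L_2\to\mathbb R^{N/2}$ with $\mathcal F\cap\ker\Phi\subset dB$. For $0<\gamma<1$, cover $\Phi\mathcal F$ by at most $(3/\gamma)^{N/2}$ sets $\Phi f_j+\gamma\Phi\mathcal F$, with $f_j\in\mathcal F$. For each $f\in\mathcal F$ there are then $j$ and $g\in\mathcal F$ with

$$f-f_j-\gamma g\in3\mathcal F\cap\ker\Phi\subset3dB .$$

Now work inside $K$, and put $T=P_K\mathcal F+dB$. We have shown that $\mathcal N(T,\gamma T+4dB)\le(3/\gamma)^{N/2}$. Let $\mathcal E$ be the ellipsoid of Proposition 1 for $T$. Using that proposition twice with $r=1$,

$$\mathcal N(\mathcal E,\gamma\mathcal E+4dB)\le e^{CN}(3/\gamma)^{N/2}.$$

Suppose that $N$ semiaxes of $\mathcal E$ have length at least $4d/\gamma$. Projecting onto their span and comparing volumes shows that the left side is at least $(2\gamma)^{-N}$. This is a contradiction when $\gamma$ is a small absolute constant.

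Let $H$ be the span of the $N$ shortest semiaxes. Then $P_H\mathcal E\subset(4d/\gamma)B$ and $P_H\mathcal F\subset P_HT$. Projecting the coverings of $T$ by $r\mathcal E$ proves the lemma. $\square$

From here to the end of Section 6 we use the following notation. Fix $0\le\sigma\le1$ and a target risk $0<\eta\le1/2$. Put $\ell=\log(1/\eta)$, and let $\nu$ be the least power of 2 with

$$\nu\ge\max(\eta^{-1/2},\ \sigma^6\eta^{-5}).$$

The letter $N$ runs over powers of 2 with $N\ge\nu$, and $u=N\sqrt\eta$. Then

$$u\ge1,\qquad \sigma^2N\le\eta u^{4/3},\qquad\text{equivalently}\quad\sigma^2\le\eta^2Nu^{-2/3}. \tag{7}$$

Since $u$ doubles from level to level, $\sum_Nu^{-a}\log^b(eu)$ is bounded for fixed $a>0$ and $b$.

A *grading* of $\mathcal F$ is a finite orthogonal decomposition

$$L_2=H_0\oplus H_\nu\oplus H_{2\nu}\oplus\dots\oplus H_\infty$$

with three properties:

- $\dim H_0=\nu$ and $\dim H_N=N$;
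- the projection of $\mathcal F$ on $H_N$ lies in a $(C/N)$-regular set;
- the projection of $\mathcal F$ on $H_\infty$ lies in $\sqrt\eta B$.

The Haar levels provide a grading of $\mathcal B$, and hence of $\mathcal D$ and $\mathcal V$. In that case $H_0$ consists of the step functions on $\nu$ equal intervals.

Every class in Theorem 2 also has a grading. Start from a subspace whose dimension is a large power of 2 and which approximates $\mathcal F$ within $\sqrt\eta$. Remove half of it by Lemma 2, and repeat on what remains until the dimension is $\nu$.

Let $P$ be the projection on $H_0$. We call $f-Pf$ the *detail* of $f$.

**Proposition 2** *If $\mathcal F$ has a grading, the detail can be estimated with maximum risk at most $C\eta$ from $C(\nu+\sigma^2\eta^{-2}\ell^4)$ functionals.*

**Proof.** The right side of (3) is less than $\log2$ at $r=C\sqrt{N\log(eN)}$. So the squared norm of the component in $H_N$ is at most $C\log(eN)/N$. Estimating by zero on $H_\infty$ and on the levels $N>\eta^{-2}$ therefore costs at most $C\eta$.

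At most $C\ell$ levels remain. On each of them apply Lemma 1, with $d=C/N$ and

$$m=\min\{N,\ \lceil\sigma^2\eta^{-2}\ell^3+Nu^{-5/4}\rceil\}.$$

The total number of functionals is as stated, because $Nu^{-5/4}=\eta^{-1/2}u^{-1/4}$ and $\ell\le C\nu$.

Since $N/m\le u^{5/4}$, the first term of (5) is at most $C\eta u^{-3/4}\log^3(eu)$. If $m<N$, we use $s\le C\eta^{-4}$ to bound the second term by $C\sigma\sqrt{\ell/m}\le C\eta/\ell$. If $m=N$, then (7) gives $s\le Cu^{5/3}$, and the second term is at most $C\eta u^{-1/3}\log(eu)$. Each of these three bounds sums to at most $C\eta$. $\square$

## 4 Haar Coefficients from a Few Functionals

For $\mathcal D$ and $\mathcal V$ it is not enough to bound the worst error on each level separately. We need estimates of individual coefficients whose errors are nearly Gaussian. They come from one correction step applied to Lemma 1, as in the debiased Lasso of Zhang and Zhang (2014) and Javanmard and Montanari (2014).

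A *cell of level $N$* is a dyadic interval of length $1/N$. Cells are closed on the left and open on the right, except that the last one contains the point 1. For $\nu\le N<2/\eta$ put

$$k=\min\{N,\lceil10/(\eta N)\rceil\}\asymp Nu^{-2}.$$

For a vector $b$ indexed by the cells of level $N$, let $\|b\|_{(k)}$ be the largest Euclidean norm of $k$ of its coordinates.

**Lemma 3** *Let $\kappa\in\{1,2\}$ and $L=\log^{\kappa-1}(eu)$. From $C(\nu+\sigma^2\eta^{-2}\ell^\kappa)$ functionals one can compute, on all levels $\nu\le N<2/\eta$, estimates*

$$\tilde\theta_I=\theta_I+\xi_I+b_I$$

*such that, for every $f\in\mathcal B$, each $\xi_I$ is centered Gaussian and*

$$E\xi_I^2\le C\eta^2N/L,\qquad E\|b\|_{(k)}^2\le C\eta u^{-1/2}.$$

**Proof.** On level $N$ take $m=\min\{N,\lceil\sigma^2\eta^{-2}L+Nu^{-5/4}\rceil\}$. There are at most $C\ell$ levels and $L\le C\ell^{\kappa-1}$, which gives the count. We have

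$$N/m\le u^{5/4},\qquad\sigma^2N/m\le C\eta^2N/L,$$

where (7) is used if $m=N$. Apply Lemma 1 to $T=\{\|\theta\|_1\le N^{-1/2}\}$. Here $s\le Cu^2$, so the error $h=\hat\theta-\theta$ satisfies

$$E\|h\|^2\le C\eta\log(eu),\qquad\|h\|_1^2/k\le4/(Nk)\le C\eta .$$

The unit vectors with at most $2k$ nonzero coordinates have Gaussian width at most $C\sqrt{k\log(eN/k)}$. Also $k\log(eN/k)/m\le Cu^{-3/4}\log(eu)$, which is bounded. By (4) we may therefore choose $G$ so that, in addition, every principal submatrix of $\mathrm{Id}-G^TG$ of order at most $2k$ has norm at most $\delta$, where

$$\delta^2=Cu^{-3/4}\log(eu).$$

Let $y=\theta+\sigma z$ be the empirical Haar coefficients of this level, and put $\tilde\theta=\hat\theta+G^T(Gy-G\hat\theta)$. Then $\tilde\theta=\theta+\xi+b$, with

$$\xi=\sigma G^TGz,\qquad b=(\mathrm{Id}-G^TG)h .$$

The columns of $G$ have squared length at most $1+\delta$, so $E\xi_I^2\le\sigma^2\|G\|^2(1+\delta)\le C\eta^2N/L$.

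Split $h$ into blocks $h_0,h_1,\dots$ of $k$ coordinates each, in order of decreasing magnitude. Then $\sum_{j\ge1}\|h_j\|\le\|h\|_1/\sqrt k$, and so

$$\|b\|_{(k)}\le\delta\sum_j\|h_j\|\le\delta\big(\|h\|+\|h\|_1/\sqrt k\big).$$

Hence $E\|b\|_{(k)}^2\le C\eta u^{-3/4}\log^2(eu)\le C\eta u^{-1/2}$. $\square$

The coefficients that matter are located by the adaptive partition of Birman and Solomjak (1967). Let $f\in\mathcal V$, and let $\mu\ge|df|$ be a measure on $[0,1]$ of mass at most 2. Only cells of level at least $\nu$ are considered. Call $I$ *heavy* if $\mu(I)>\eta/|I|$.

The parent of a heavy cell is heavy. Level $N$ has fewer than $2/(\eta N)$ heavy cells, and so it has none if $N\ge2/\eta$.

**Lemma 4**

$$\sum_{I\text{ heavy}}\frac1{|I|}\le\frac4\eta,\qquad\sum_{I\text{ not heavy}}\theta_I^2\le2\eta .$$

**Proof.** Each heavy cell contains a minimal heavy cell, and the minimal ones are disjoint. The cells containing a given minimal cell $I$ contribute at most $2/|I|\le2\mu(I)/\eta$ to the first sum.

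Each cell that is not heavy lies in a maximal such cell, and the maximal ones are disjoint. The cells inside a given maximal cell $I$ contribute at most $|I|\mu(I)^2\le\eta\mu(I)$ to the second sum. $\square$

## 5 Estimating a Decreasing Function

**Proposition 3** *Over $\mathcal D$, the detail can be estimated with maximum risk at most $C\eta$ from $C(\nu+\sigma^2\eta^{-2}\ell)$ functionals.*

The estimate traps $f(x)$ between its averages on neighboring cells, at every level, and resolves conflicts in favor of the coarser level. This is in the spirit of Lepski (1990). The one-sided bias of such averages is also exploited by Cai, Low and Xia (2013). What we need here is a rule that uses no union bound and tolerates the non-Gaussian errors $b_I$.

**Proof.** If $\nu\ge2/\eta$, the zero estimate suffices by Lemma 4, so assume $\nu<2/\eta$. Extend $f$ by $1$ to the left of $[0,1]$ and by $-1$ to the right, and take $\mu=-df$.

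*Construction.* Write $a(I)$ for the average of $f$ on $I$. On level $\nu$ observe $\tilde a(I)=\nu\int_IdY$, which has variance $\sigma^2\nu$. Use Lemma 3 with $\kappa=1$, and Haar synthesis, to obtain $\tilde a(I)$ on all finer levels, up to the first level that is at least $2/\eta$.

Let $I^-$ and $I^+$ be the left and right neighbors of $I$. For a neighbor outside $[0,1]$, the average $a=\pm1$ is known, and we set $\tilde a=a$. Put

$$\omega(I)=a(I^-)-a(I^+)\le\mu(I^-\cup I\cup I^+),\qquad\epsilon(I)=\max_\pm|\tilde a(I^\pm)-a(I^\pm)|,$$

and define

$$c_I(t)=\min\{\tilde a(I^-),\ \max\{\tilde a(I^+),t\}\}.$$

Let $I_0\supset I_1\supset\dots\supset I_J$ be the cells containing $x$ on these levels, and set

$$\check f(x)=c_{I_0}\circ c_{I_1}\circ\dots\circ c_{I_J}(0).$$

Call a cell $I$ of level $\nu$ *selected* if $\tilde a(I^-)-\tilde a(I^+)>\eta\nu$. We estimate the detail by $\check f-P\check f$ on selected cells and by zero on the others. The loss on $I$ is at most $\int_I(\check f-f)^2$ in the first case, and at most $|I|\,\omega(I)^2$ in the second.

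*A pointwise inequality.* For $x\in I$, monotonicity gives $a(I^+)\le f(x)\le a(I^-)$. Consequently, for every $t$,

$$|c_I(t)-f(x)|\le\omega(I)+\epsilon(I),\qquad|c_I(t)-f(x)|\le\max\{|t-f(x)|,\ \epsilon(I)\}.$$

Use the first inequality at $I_j$ and the second at the coarser cells. This gives, for every $j$,

$$|\check f(x)-f(x)|\le\omega(I_j)+\max_{i\le j}\epsilon(I_i). \tag{8}$$

Call a cell *active* if it or one of its neighbors is heavy. An inactive cell has $\omega(I)\le3\eta/|I|$.

*Cells of level $\nu$ that are unselected or inactive.* We claim that the loss on such a cell is at most

$$C\eta\,\omega+C|I|\,\epsilon^2\,1\{\epsilon>\eta\nu/4\}. \tag{9}$$

Suppose first that the cell is unselected, so that $\omega\le\eta\nu+2\epsilon$. Then $\omega\le\frac32\eta\nu$ if $\epsilon\le\eta\nu/4$, and $\omega\le6\epsilon$ otherwise. Either way (9) bounds $|I|\omega^2$.

Suppose next that the cell is selected and inactive. Then $\omega\le3\eta\nu$, and by (8) the loss is at most $|I|(\omega+\epsilon)^2$. If $\epsilon\le\eta\nu/4$, selection forces $\omega\ge\eta\nu/2\ge2\epsilon$. Otherwise $\omega\le12\epsilon$. Again (9) follows.

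On level $\nu$ we have $\sum\omega(I)\le6$ and $\sum|I|=1$. By the choice of $\nu$,

$$E\epsilon^21\{\epsilon>\eta\nu/4\}\le\frac{CE\epsilon^6}{(\eta\nu)^4}\le\frac{C\sigma^6}{\eta^4\nu}\le C\eta .$$

These cells therefore contribute at most $C\eta$ to the risk.

*Active cells of level $\nu$.* Let $U$ be their union. It remains to bound $E\int_U(\check f-f)^2$. For $x\in U$, apply (8) with the first index $j(x)$ at which $I_j$ is inactive. Such an index exists, because the last level has no heavy cells.

Each $I_{j(x)}$ is an inactive child of an active cell. Lemma 4 therefore gives

$$\int_U\omega(I_{j(x)})^2\,dx\le36\eta^2\sum_{I\text{ active}}\frac1{|I|}\le C\eta .$$

For the second term of (8), let $\mathcal S$ be the family of cells lying at most two steps from a heavy cell of the same level. This family is not random, and it is closed under taking parents, down to level $\nu$. It has at most $\min\{N,10/(\eta N)\}\le k$ cells on level $N$, and $\sum_{\mathcal S}1/|I|\le20/\eta$. Define

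$$g=\sum_{I\in\mathcal S,\ |I|=1/\nu}(\tilde a(I)-a(I))1_I+\sum_{I\in\mathcal S}(\tilde\theta_I-\theta_I)\psi_I .$$

Let $x\in U$, and disregard neighbors outside $[0,1]$, which carry no error. The cells $I_0^\pm$ belong to $\mathcal S$. For $1\le i\le j(x)$ the cell $I_{i-1}$ is active, so the parents of $I_i^\pm$, and all their ancestors, belong to $\mathcal S$. Hence, for every $i\le j(x)$, the error $\tilde a(I_i^\pm)-a(I_i^\pm)$ is exactly the average of $g$ over $I_i^\pm$. It follows that

$$\max_{i\le j(x)}\epsilon(I_i)\le2g^*(x),$$

where $g^*$ is the uncentered Hardy–Littlewood maximal function. The maximal inequality, Lemma 3 and (7) now give

$$E\|g^*\|^2\le CE\|g\|^2\le C\Big\{\frac{\sigma^2}{\eta\nu}+\eta^2\sum_{I\in\mathcal S}\frac1{|I|}+\eta\sum_Nu^{-1/2}\Big\}\le C\eta.\qquad\square$$

Without monotonicity (8) is not available. We use thresholding instead, and pay for it with one more logarithm.

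**Proposition 4** *Over $\mathcal V$, the detail can be estimated with maximum risk at most $C\eta$ from $C(\nu+\sigma^2\eta^{-2}\ell^2)$ functionals.*

**Proof.** Use Lemma 3 with $\kappa=2$, and estimate by zero on the levels $N\ge2/\eta$. On each other level put $\lambda^2=C_2\eta^2N$, and let $\check\theta$ minimize

$$\|\tilde\theta-\vartheta\|^2+\lambda^2|\operatorname{supp}\vartheta|$$

among vectors with at most $k$ nonzero coordinates. Let $S$ be its support. Let $S_0$ be the set of heavy cells of this level, and $\theta^0$ the restriction of $\theta$ to $S_0$. Since $|S_0|\le k$, comparison with $\theta^0$ gives

$$\|\check\theta-\theta\|^2+\lambda^2|S|\le\|\theta^0-\theta\|^2+\lambda^2|S_0|+2\langle\xi+b,\check\theta-\theta^0\rangle .$$

The last term is at most

$$\tfrac12\|\check\theta-\theta\|^2+\tfrac12\|\theta^0-\theta\|^2+16\|b\|_{(k)}^2+8\sum_{S\cup S_0}\xi_I^2 .$$

Therefore

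$$\tfrac12\|\check\theta-\theta\|^2\le\tfrac32\|\theta^0-\theta\|^2+2\lambda^2|S_0|+16\|b\|_{(k)}^2+\sum_I(8\xi_I^2-\lambda^2)_+ .$$

We have $E\xi_I^2\le C\eta^2N/\log(eu)$. For large $C_2$, the Gaussian tail bounds the expectation of the last sum by $C\eta^2N^2u^{-3}=C\eta/u$.

Now sum over levels. Lemma 4 controls the first two terms, together with the levels estimated by zero, and Lemma 3 controls the third. $\square$

## 6 Efficiency of the Reduced Data

**Proof of the upper bound (2) in Theorems 1 and 2.** Let $\eta$ be $C_3$ times the right side of (2), with $C_3$ large. If $\eta>1/2$, the zero estimate suffices.

Otherwise $\eta\ge\sigma^{4/3}$ gives $\nu\le2\eta^{-1/2}$, and $\eta\ge n^{-2}$ gives $\ell\le2\log n$. Estimate $Pf$ by its $\nu$ empirical coefficients, with risk $\nu\sigma^2\le2\eta$. Estimate the detail by Proposition 2, 3 or 4. The total risk is at most $C\eta$, and the number of functionals is at most $Cn(C_3^{-1/2}+C_3^{-2})\le n$. $\square$

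To preserve the minimax constant we must estimate $Pf$ more carefully. The discarded data may carry information about $Pf$, because the class links coarse and fine coefficients. The next lemma shows that this information is negligible.

**Lemma 5** *Let $\mathcal F$ be convex and compact, contain $0$, and have a grading. Let $\sigma>0$ and $0<\gamma<1$. The minimax risk for estimating $Pf$ from its $\nu$ empirical coefficients is at most*

$$\frac{R^*(\infty,\sigma)}{1-\gamma}+\frac{C\eta}\gamma .$$

**Proof.** By the minimax theorem it suffices to bound the Bayes risk when $f$ is drawn from a finitely supported prior on $\mathcal F$. Let $Y'$ be the component of the data orthogonal to $H_0$, and write $\mathcal I$ for mutual information.

Apply (3) on each level with $r=u^{3/4}$, and take the product of the nets. This gives a $t$-net $\Theta$ for the details. By (7),

$$t^2\le\eta+C\eta\sum_Nu^{-1/2}\le C\eta,\qquad\sigma^2\log|\Theta|\le\eta\sum_Nu^{-1/6}\log(eu)\le C\eta .$$

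Comparison with the uniform mixture over the net, as in Yang and Barron (1999), yields

$$\mathcal I(f;Y')\le\log|\Theta|+t^2/(2\sigma^2)\le C\eta/\sigma^2 .$$

Let $Y_\beta=\sqrt\beta\,Pf+z$, with $z$ an independent standard Gaussian vector in $H_0$, and put $\beta_0=\sigma^{-2}$. Let $\rho(\beta)$ be the Bayes risk for $Pf$ given $Y_\beta$, and let $\rho_1(\beta)\le\rho(\beta)$ be the Bayes risk given $(Y_\beta,Y')$.

Guo, Shamai and Verdú (2005) prove that $\mathcal I(Pf;Y_{\beta_0})=\frac12\int_0^{\beta_0}\rho(\beta)\,d\beta$. Apply this also conditionally on $Y'$, and subtract. Since $Y_{\beta_0}$ and $Y'$ are independent given $Pf$,

$$\frac12\int_0^{\beta_0}(\rho-\rho_1)\,d\beta=\mathcal I(Y_{\beta_0};Y')\le\mathcal I(f;Y')\le C\eta\beta_0 .$$

For $(1-\gamma)\beta_0\le\beta\le\beta_0$ we have $\rho(\beta)\ge\rho(\beta_0)$, and

$$\rho_1(\beta)\le R^*\big(\infty,\sigma/\sqrt{1-\gamma}\big)\le R^*(\infty,\sigma)/(1-\gamma).$$

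The first inequality follows by adding noise. The second follows by rescaling, since $\sqrt{1-\gamma}\,\mathcal F\subset\mathcal F$. Restricting the integral to this range of $\beta$ gives the required bound on $\rho(\beta_0)$. $\square$

Now take $\eta=\gamma^2\sigma^{4/3}$, so that $\nu\le2\gamma^{-10}\sigma^{-2/3}$. The errors in $H_0$ and in its orthogonal complement add, and we already know that $R^*(\infty,\sigma)\le C\sigma^{4/3}$. Lemma 5 and Propositions 2–4 thus give, for fixed $\gamma\le1/2$ and small $\sigma$,

$$R^*(n,\sigma)\le R^*(\infty,\sigma)+C\gamma\sigma^{4/3}\qquad\text{whenever } n\ge C(\gamma)\,\sigma^{-2/3}\log^\kappa(1/\sigma). \tag{10}$$

As $\gamma$ is arbitrary, this completes the proof of Theorem 2.

## 7 Lower Bounds

Fix any $n$ functionals, and let $\Pi$ be the orthogonal projection on their span. Put $w_I=\|\Pi\psi_I\|^2$. Bessel's inequality gives

$$\sum_Iw_I\le n, \tag{11}$$

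where the sum runs over the cells of *all* levels. Within one level we argue much as Candès and Davenport (2013) do for sparse vectors. Inequality (11) then forces the levels to compete.

**Lemma 6** *Let $\sigma>0$, and let $S_1,\dots,S_k$ be disjoint sets of $q\ge1$ cells each. Suppose that the mean $\bar w$ of $w_I$ over their union $S$ satisfies*

$$t^2\bar w\le\tfrac17\sigma^2\log(2q).$$

*Let $f=f_0+t\sum_j\pm\psi_{I_j}$, where the signs and the cells $I_j\in S_j$ are uniform and independent, and $f_0$ is independent of them. Then every estimate based on the $n$ functionals satisfies*

$$E\sum_{I\in S}\langle\hat f-f,\psi_I\rangle^2\ge kt^2/16 .$$

**Proof.** At least $k/2$ of the groups have mean weight at most $2\bar w$. Fix one of these, and reveal $f_0$ and all the other groups. There remain $2q$ equally likely hypotheses. Comparing each with the law in which this group is absent bounds the mutual information by $t^2\bar w/\sigma^2\le\frac17\log(2q)$.

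By Fano's inequality, a test that is correct with probability at least $3/4$ requires information at least

$$\log(2q)-\tfrac14\log(2q-1)-\tfrac14\log4-\tfrac34\log\tfrac43\ \ge\ \tfrac16\log(2q).$$

So every test errs with probability at least $1/4$. The hypotheses are at least $\sqrt2\,t$ apart, and the group therefore contributes at least $t^2/8$. $\square$

Suppose that the cells have a common level $N$, and that

$$kt\sqrt N\le1/2. \tag{12}$$

Then $t\sum_j\pm\psi_{I_j}$ belongs to $\mathcal V$, and any sum of such functions over distinct levels belongs to $\mathcal B$.

For $\mathcal D$ we take $q=1$. Let $f_0$ be the step function on the line that starts at 1 and, for each $I\in S$, drops by $t\sqrt N$, $2t\sqrt N$ and $t\sqrt N$ at the left end, midpoint and right end of $I$. Its total drop is at most 2, and its jumps dominate those of the Haar functions. Hence

$$f_0+\sum_{I\in S}t_I\psi_I\in\mathcal D\qquad\text{whenever all }|t_I|\le t. \tag{13}$$

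**Proof of the lower bound in Theorem 1.** We treat the three terms in turn. For the first two it is enough to consider $\mathcal D$.

*The term $n^{-2}$.* Take all cells of the level $N\in[2n,4n)$, and put $t=N^{-3/2}/2$. Intersect the cube $\{\sum t_I\psi_I:|t_I|\le t\}$ with $\ker\Pi$. An extreme point $h$ of this section has at least $N-n$ coordinates equal to $\pm t$. The functions $f_0\pm h$ in (13) cannot be distinguished, so the risk is at least $\|h\|^2\ge cn^{-2}$.

*The term $\sigma^{4/3}$.* For $\sigma>0$, take all cells of the largest level with $N^{3/2}\sigma\le2$. Put $t=\sigma/4$ and $q=1$. Since $\bar w\le1$, Lemma 6 gives the bound $c\sigma^{4/3}$. The same proof applies to the full data.

*The third term.* We may assume that $n$ is large and that this term exceeds the other two. Then

$$n^{-3/2}\log^{-2}n\le\sigma\le n^{-3/2}\log^6n .$$

There are $J\asymp\log n$ levels with $n^{3/2}\le N\le n^{7/4}$. By (11), at least half of them have total weight at most $2n/J$. Call these levels *poor*. With $c_1$ a small constant, put

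$$\begin{aligned}
\zeta&=c_1\sigma\sqrt{(\log n)/n},&\quad q&=1&&\text{for }\mathcal D,\\
\zeta&=c_1\sigma(\log n)/\sqrt n,&\quad q&=\lfloor\sqrt n\rfloor&&\text{for }\mathcal V\text{ and }\mathcal B.
\end{aligned}$$

On a poor level take $t=\zeta\sqrt N$ and $k=\lfloor1/(2\zeta N)\rfloor$. Then (12) holds. Since $\zeta=n^{-2+o(1)}$, we have $k\ge1$, $kq\le N$ and $kt^2\ge\zeta/4$.

Form the groups from the $kq$ cells of least weight. Then $\bar w\le2n/(JN)$, and for small $c_1$

$$t^2\bar w\le2\zeta^2n/J\le\tfrac17\sigma^2\log(2q).$$

Lemma 6 shows that the risk on this level is at least $\zeta/64$. One poor level gives the result for $\mathcal D$ and for $\mathcal V$.

For $\mathcal B$, put independent priors on all the poor levels. Apply Lemma 6 to each, with $f_0$ the sum of the others. The risks add, and their total is at least $J\zeta/128\ge c\sigma(\log^2n)/\sqrt n$. $\square$

**Proof of Corollary 1.** We have shown that $R^*(\infty,\sigma)\asymp\sigma^{4/3}$, so the first case follows from (10). In the second case, monotonicity in $n$ allows us to assume $n\ge\sigma^{-2/3}$. The third term of (2) is then at least $c\sigma^{4/3}\sqrt{n^*/n}$. $\square$

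## 8 Application: Reducing Sampled Data

Let $y_i=f(i/M)+z_i$ for $i=1,\dots,M$, with independent standard Gaussian errors and $f\in\mathcal D$. Let $R_M(n)$ be the minimax risk of estimates that use only $n$ linear combinations of the $y_i$.

**Corollary 2** *As $M\to\infty$, the ratio $R_M(n)/R_M(M)$ tends to $1$ if $n/(M^{1/3}\log M)\to\infty$, and to infinity if $n/(M^{1/3}\log M)\to0$. The same holds for $\mathcal V$ with $M^{1/3}\log^2M$.*

**Proof.** Put $\sigma=M^{-1/2}$. Let $Sf$ and $\bar Sf$ be the step functions equal, on $((i-1)/M,i/M]$, to $f(i/M)$ and to the average of $f$ respectively. Both operations preserve the class, and each moves $f$ by at most $2\sigma$ in $L_2$.

The averages of $dY$ over these intervals are sampled data for $\bar Sf$. Conversely, the samples yield white noise data for $Sf$ once we add independent noise orthogonal to the step functions. A linear functional of the result is a linear combination of the $y_i$ plus a function of the added noise. Hence

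$$\big|R_M(n)^{1/2}-R^*(n,\sigma)^{1/2}\big|\le2\sigma ,$$

and likewise for the full data. The right side is $o(\sigma^{2/3})$, so Corollary 1 applies. $\square$

Donoho removed a logarithm from the known risk bound for $\mathcal D$ by passing to a class of functions of bounded variation. In the present problem a logarithm is really there, and passing to the larger class would square it.

## 9 Discussion

### 9.1 Why the widths 1/n are delicate

If $d^n\le Cn^{-\alpha}$, Lemma 2 produces $CN^{-\alpha}$-regular levels. Apart from its logarithm, the second term of (5) is then $\sigma N^{1-\alpha}/\sqrt m$. For $\alpha\ne1$ this varies geometrically with the level. At $\alpha=1$ it is constant, so the answer depends on how the class ties its levels together. The orders of the widths do not record this. For example, the bounded Lipschitz class also has $d^n\asymp1/n$, and an orthogonal series with $O(\sigma^{-2/3})$ terms attains its minimax rate.

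### 9.2 Random and deterministic noise

Our upper bounds cannot be obtained by treating the noise as an arbitrary vector of the same length. Suppose that $n$ orthonormal functionals are observed with an adversarial error of norm at most $\sigma\sqrt n$. On the level $N\in[1/\sigma,2/\sigma)$, some cell has $w_I\le n/N$. With $t=1/(2\sqrt N)$, the two functions $f_0\pm t\psi_I$ of (13) can then produce the same data. The worst squared error is thus at least $t^2\ge\sigma/8$, for every $n$. This is the rate of orthogonal series estimates, so the whole nonlinear advantage disappears.

### 9.3 What remains open

As in Kashin's theorem, our functionals are obtained by a random choice, and we have no explicit construction. They are also fixed before the data are seen; sequential choice is a different problem. Finally, the estimate that attains (2) over $\mathcal D$ is not a least-squares estimate. We do not know whether least squares over $\mathcal D$, applied to suitably chosen and weighted functionals, can succeed with only $O(\sigma^{-2/3}\log(1/\sigma))$ of them.
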